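# Exact Generalisation Error of Linear Graph Neural Networks on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayday, Sabanayagam and Ghoshdastidar expressed the generalisation error of linear graph neural networks (GNNs) through the spectra of the filter, the features and the target. Their theorem assumes that the training nodes have exactly the covariance of the whole graph, that features and target share the Laplacian eigenbasis, and that the prior is diagonal. We remove all three assumptions. For every representation, target and training size, the error under a uniformly random split equals an explicit finite series whose leading term is their formula. Its convergence rate does not depend on the number of nodes or features, and no incoherence condition is needed. For bounded node representations and a fixed label rate, the error can be evaluated deterministically to any fixed accuracy in cubic time. Finally, for a one-layer graph convolutional network, the $k$-dimensional Weisfeiler–Leman test determines the error up to $e^{-\Theta(k)}$ in the worst case. Hence the series converges at the optimal exponential order, and no spectral formula or diagonal fixed-point equation is asymptotically exact on all sparse graphs.

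## 1 Introduction

In node-level learning, the graph and its features are fixed and the labelled nodes are drawn at random. For linear GNNs in this setting, Ayday et al. (2025, Theorem 3.3) obtained a closed form for the generalisation error. Their derivation replaces the covariance of the labelled nodes by that of all nodes. If these covariances agree for every split, then exchanging two nodes shows that the latent feature matrix has rank at most one. In general the formula is therefore an approximation. Its authors bound the deviation by $O(n^{-1/2})$ for $n$ nodes and a small number of well-conditioned, sub-Gaussian features.

Outside that regime the deviation can dominate. Take one-hot features, no propagation, an isotropic prior, noise variance $\sigma^2$ and a fraction $p$ of labelled nodes. The formula gives $\sigma^2/(p+\sigma^2)$, while the error is $1-p+p\sigma^2/(1+\sigma^2)$. As the noise vanishes, these tend to $0$ and $1-p$.

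The sharper formulas of random matrix theory require concentrated random features or small leverage scores (Appendix A). On a sparse graph, a prediction can depend strongly on whether one neighbour is labelled, and these conditions fail. This leaves three questions.

*What is the generalisation error on an arbitrary graph with arbitrary features? Can it be evaluated without averaging over splits? How much information beyond the spectrum does it require?*

**Technical Contributions.** Theorem 3.2 gives the error as a finite series, with no structural assumption on the graph, features or prior. The terms decay factorially while leverage is small. They decay geometrically when the representation has bounded operator norm, and at a stretched exponential rate when only its rows are bounded. The main step is a provable substitute for the covariance assumption: the two covariances are comparable when tested against low-degree polynomials of the split, with no dependence on dimension (Lemma B.1).

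**Insights from Theory.** $(i)$ Section 4.1 gives the first correction in closed form and shows how the split amplifies misalignment. $(ii)$ Section 4.2 evaluates the error through matrix products and a bounded number of clusters per node. To our knowledge, this is the first asymptotically exact deterministic evaluation in polynomial time for arbitrary designs with bounded rows. $(iii)$ Section 4.3 proves that interactions of every order are needed, even on graphs of maximum degree eight.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean and operator norms, and $\preceq$ for the semidefinite order. The constant $C$ may change between occurrences and is absolute unless stated otherwise.

**Graph Data and GNNs.** A graph on $n$ nodes has normalised adjacency matrix $\hat A$, Laplacian $L=I-\hat A=U\Lambda U^\top$ and features $Z$. A linear GNN computes $H=S^\ell Z$ for a graph filter $S$. We allow any deterministic $H\in\mathbb R^{n\times d}$, with rows $h_i$. This also covers non-symmetric filters, concatenations and frozen non-linear layers.

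**Learning Setup.** The training set is a uniformly random set of $m$ nodes, where $1\le m<n$. Let $b\in\{0,1\}^n$ be its indicator, $D=\operatorname{diag}(b)$ and $p=m/n$.

**Statistical Framework.** The labels are $y=X\theta^\star+\epsilon$. The matrix $X$ is arbitrary, $\theta^\star$ has finite second moments, $\mathbb E\epsilon=0$, and $\mathbb E\epsilon\epsilon^\top=\sigma^2I$ with $\sigma>0$. The variables $b,\theta^\star,\epsilon$ are independent. Put
$$
\tilde K=\frac{HH^\top}{n},\qquad K^\star=\frac{X\,\mathbb E[\theta^\star\theta^{\star\top}]X^\top}{n},\qquad Q=\frac{HH^\top}{\sigma^2},\qquad c=\frac{\sigma^2}{m}.
$$

**Generalisation Error.** We keep the estimator and the error of Ayday et al.:
$$
\hat\theta=(H^\top DH+\sigma^2I)^{-1}H^\top Dy,\qquad R_H=\frac1n\,\mathbb E\|H\hat\theta-X\theta^\star\|^2.
$$
Any other positive ridge penalty is covered by rescaling $H$.

**Polynomials of the Split.** For $J\subseteq[n]$, let $b_J=\prod_{i\in J}b_i$. Let $\mathcal P_k$ be the span of the $b_J$ with $|J|\le k$, and let $\Pi_k$ be the $L^2$ projection onto it. Both notions apply entrywise to vectors and matrices.

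## 3 Generalisation Error under a Random Split

We solve the ridge equations within $\mathcal P_k$.

**Definition 3.1 (Error of Order $k$).** Let $M_k$ be the unique $n\times n$ matrix with entries in $\mathcal P_k$ such that $\Pi_k[(I+QD)M_k]=I$. Define
$$
R^{(k)}=\mathbb E\operatorname{Tr}\big[M_k\tilde K-M_k(\tilde K-K^\star)M_k^\top\big],\qquad T_k=R^{(k)}-R^{(k-1)}.\tag{1}
$$

These quantities are given by a deterministic linear system. Let $p_r=\binom mr/\binom nr$ for $r\le n$. For $k\le m$, the monomials of degree exactly $k$ span $\mathcal P_k$, because $(m-|J|)b_J=\sum_{i\notin J}b_{J\cup\{i\}}$. With $J,J'$ ranging over $k$-subsets, take any matrices $C_J$ that solve
$$
\sum_J\Big(p_{|J\cup J'|}I+Q\operatorname{diag}\big(p_{|J\cup J'\cup\{i\}|}\big)_{i\in[n]}\Big)C_J=p_kI\qquad\text{for all }J'.
$$
Then
$$
R^{(k)}=p_k\sum_J\operatorname{Tr}(C_J\tilde K)-\sum_{J,J'}p_{|J\cup J'|}\operatorname{Tr}\big(C_J(\tilde K-K^\star)C_{J'}^\top\big).
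$$

At order zero, $M_0=c(\tilde K+cI)^{-1}$. If $(\tilde\lambda_i,u_i)$ are the eigenpairs of $\tilde K$, then
$$
R^{(0)}=\sum_i\left(\frac{\tilde\lambda_ic}{\tilde\lambda_i+c}-\big(\tilde\lambda_i-u_i^\top K^\star u_i\big)\frac{c^2}{(\tilde\lambda_i+c)^2}\right).\tag{2}
$$
In the model and notation of Ayday et al., $u_i^\top K^\star u_i=\lambda_i^\star\,\mathbb E\langle\phi_i,\theta^\star\rangle^2$, so (2) is their formula.

We measure accuracy against the positive terms of (2),
$$
R_+=\operatorname{Tr}(M_0\tilde K)+\operatorname{Tr}(M_0K^\star M_0).
$$
For example, $R_+\le2R^{(0)}$ if $K^\star\succeq\tilde K$, or if all non-zero $\tilde\lambda_i$ are at least $c$. The rates depend on the largest leverage, the largest row and the operator norm:
$$
\mu=\max_ih_i^\top(pH^\top H+\sigma^2I)^{-1}h_i,\qquad \tau=\max_i\frac{\|h_i\|^2}{\sigma^2},\qquad \kappa=1+\frac{\|H\|^2}{\sigma^2}.
$$
These satisfy $\mu\le\tau\le\kappa-1$. With $1/0=\infty$, set
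$$
\gamma_k=\min\left\{\kappa,\ \ 2+8k\tau,\ \ \frac{4}{(1-\sqrt{2k\mu})_+^2}\right\}.
$$

**Theorem 3.2 (Generalisation Error on Every Graph).** *For all $H$, $X$, $m$, $\sigma$ and every prior,*
$$
R_H=R^{(0)}+\sum_{k=1}^{\min(m,\,n-m)}T_k,\qquad
|T_k|\le C\,\gamma_k^5\,R_+\prod_{j=1}^k\min\big\{200j\mu,\ e^{-2/\sqrt{\gamma_k}}\big\}.\tag{3}
$$
*Consequently, for every $k\ge0$, the quantity $|R_H-R^{(k)}|$ is at most $CR_+$ times each of the following:*

- *(a)* $\ \kappa^6\,e^{-2k/\sqrt\kappa}$;
- *(b)* $\ (1+\tau)^{11}\exp\big(-\tfrac12\sqrt{k/(1+\tau)}\big)$;
- *(c)* $\ (k+1)!\,(200\mu)^{k+1}+(1+\tau)^{12}e^{-1/(1000\mu)}$.

*If $K^\star=\tilde K$, then $R^{(0)}\le R^{(1)}\le\dots\le R_H$.*

The proof is in Appendix B. By (b), the order needed for a given accuracy depends only on $\tau$. It is the same for all graph sizes, feature dimensions and label rates, even when $\|H\|^2$ grows like $n$.

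**Remark 3.3 (Recovering the Spectral Theorem).** Ayday et al. use their covariance assumption through the identities $H^\top DH=pH^\top H$ and $H^\top DX=pH^\top X$. These make every $T_k$ vanish (Appendix B.1), so Theorem 3.2 contains their theorem.

## 4 Insights from the Exact Error: What Does the Spectrum Miss?

### 4.1 Small Leverage: The Split Amplifies Misalignment

For a fixed number of bounded, well-conditioned features, $\mu=O(1/m)$. Part (c) then gives accuracy $O(m^{-k-1})R_+$ at order $k$. The first correction has a closed form. Let
$$
\Theta=I-M_0,\qquad \mathcal E(A)=\frac{1-p}{p}\cdot\frac{n\operatorname{diag}(A)-A}{n-1},
$$
where $\operatorname{diag}(A)$ is the diagonal part of $A$.

**Corollary 4.1 (First Correction).** *There is an absolute constant $C_0$ such that, if $C_0\mu\log(2+\tau)\le1$, then*
$$
R_H=R^{(0)}+c\operatorname{Tr}\big[\Theta^2\mathcal E(\Theta)\big]+\operatorname{Tr}\Big[M_0(K^\star-\tilde K)M_0\big(\mathcal E(\Theta^2)+2\Theta\mathcal E(\Theta)\big)\Big]+O(\mu^2R_+).
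$$

Suppose the target is orthogonal to the columns of $H$. Formula (2) charges it $\operatorname{Tr}K^\star$. The corollary adds $\frac{(1-p)n}{p(n-1)}\sum_i(\Theta^2)_{ii}K^\star_{ii}$, so misalignment costs more on nodes of high leverage. Appendix C proves the corollary and shows that the factorial in (c) is necessary.

### 4.2 Large Leverage: Bounded Clusters Suffice

The linear system for $R^{(k)}$ has size $n^{O(k)}$. This cost can be avoided.

**Theorem 4.2 (Evaluation without Incoherence).** *Suppose $\tau\le\tau_0$ and $p\ge p_0>0$, and let $0<\varepsilon\le1/2$. Given $\tilde K,K^\star,\sigma$ and $m$, a deterministic procedure returns $R_H$ to within $\varepsilon R_+$ using*
$$
n^3\exp\big(C\log^5(1/\varepsilon)\big)
$$
*arithmetic operations and comparisons. Here $C$ depends only on $\tau_0$ and $p_0$.*

The procedure, given in Appendix D, alternates matrix products with sums over clusters of strongly coupled nodes. The number of clusters at each node is bounded independently of $n$, even when $H$ is dense. Letting $\varepsilon\to0$ slowly gives an error $o(R_+)$ in time $n^{3+o(1)}$, for every sequence of such designs.

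### 4.3 Sparse Graphs: Why Every Order Is Needed

Consider the one-layer graph convolutional network (GCN) with one-hot features, on a graph without isolated nodes:
$$
H=X=S=I-L/2,\qquad \mathbb E[\theta^\star\theta^{\star\top}]=I.\tag{4}
$$
This model satisfies the eigenbasis and prior assumptions of Ayday et al. It has $\kappa=1+\sigma^{-2}$ and $R_+\le2$. Call two graphs *$t$-equivalent* if the $t$-dimensional Weisfeiler–Leman test does not distinguish them.

**Theorem 4.3 (Optimal Order of Convergence).** *In model (4):*

*(i) Any two $(2k+2)$-equivalent graphs have the same $R^{(k)}$. Their errors therefore differ by at most $C\kappa^6e^{-2k/\sqrt\kappa}$.*

*(ii) Fix $q\in(0,1)$ and $0<\sigma_1<\sigma_2$. There is $C=C(q,\sigma_1,\sigma_2)$ with the following property. For every $t\ge1$, there are $\sigma\in[\sigma_1,\sigma_2]$ and arbitrarily large pairs of $t$-equivalent graphs of maximum degree eight whose errors at $m=\lfloor qn\rfloor$ differ by at least $e^{-Ct}$.*

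The proof is in Appendix E. Any formula with the same invariance as $R^{(k)}$ thus has worst-case error at least $e^{-C(k+1)}$. This matches Theorem 3.2(a) up to the constant in the exponent.

Formulas built from the adjacency matrix by matrix products, traces, diagonals and entrywise functions agree on $2$-equivalent graphs (Geerts, 2021). So do their limits. This class includes spectral formulas and diagonal fixed-point equations solved by iteration. By (ii), none of them is asymptotically exact on all bounded-degree graphs.

## 5 Conclusion

The spectral formula is the leading term of an exact series that holds for every linear GNN.

> **Main Findings**
>
> 1. The convergence rate is independent of the numbers of nodes and features.
> 2. Matrix products and bounded clusters determine the error to any fixed accuracy.
> 3. On sparse graphs, $k$-dimensional Weisfeiler–Leman information gives worst-case accuracy $e^{-\Theta(k)}$.

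The constants are large and have not been optimised. We do not know whether the rate in Theorem 3.2(b) can be made geometric. Representations that are themselves trained on the labels remain outside the analysis.

## A Related Work

**Exact Errors on Graphs.** The closest work is Ayday et al. (2025), whose estimator and error we use. Shi et al. (2024) and Duranthon and Zdeborová (2024) analyse contextual block models by methods of statistical physics. Malzahn and Opper (2005) derive a mean-field approximation for fixed data, and Urry and Sollich (2013) give cavity predictions on sparse random graphs. Our results are non-asymptotic and hold for each fixed graph. For $K^\star=\tilde K$, the inequality $R^{(0)}\le R_H$ is the finite-population form of the bound of Opper and Vivarelli (1999).

**Deterministic Equivalents.** Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) prove dimension-free risk formulas for independent samples under concentration assumptions. For rows sampled from a fixed matrix, Niu et al. (2025) approximate the expected inverse covariance through a diagonal fixed-point equation, when leverage is logarithmically small.

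In that regime, Niu et al. (2026) obtain the least-squares analogue of the misalignment term in Section 4.1. They sample with replacement, condition on a good event, and have a remainder of order $\mu^{3/2}$ up to logarithms. For ridge regression, Theorem 3.2 gives every order without conditioning, and it also applies when leverage is large.

**Origins of the Tools.** Letting a random matrix act on polynomials of its randomness is the augmented-space or stochastic Galerkin method (Ghanem and Spanos, 1991). Bandeira et al. (2026) and Heidary (2026) use such representations for matrix concentration. The exponential weights in Appendix B follow Combes and Thomas (1973).

Appendix D uses connected partitions (Lehner, 2002) and graph sums, whose norm bound is due to Mingo and Speicher (2012). Bounding diagrams through two disjoint spanning structures also appears in Yang et al. (2021).

The graphs in Appendix E are those of Cai et al. (1992), and the count of lifts follows Roberson (2022). Nerem et al. (2026) use such graphs to show that random node colours distinguish certain pairs only weakly. We need a bound in the opposite direction.

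## B Proof of Theorem 3.2

The case $H=0$ is immediate, so assume $H\ne0$. For random vectors, norms and inner products are those of $L^2$.

### B.1 An Operator Form of the Error

Let $M=(I+QD)^{-1}$. Then $H\hat\theta-X\theta^\star=-MX\theta^\star+MQD\epsilon$. Since $D^2=D$ and $MQD=I-M$, the last term has covariance $\sigma^2(I-M)QM^\top$ given $b$. Thus $R_H$ is the expression (1) with $M$ in place of $M_k$.

The indicator of a training set $J$ equals both $b_J$ and $\prod_{i\notin J}(1-b_i)$. Hence, for $k\ge\min(m,n-m)$, the space $\mathcal P_k$ contains all functions and $M_k=M$. This proves the identity in (3).

Define
$$
\bar A=pH^\top H+\sigma^2I,\quad V=H\bar A^{-1/2},\quad B=\sigma^2\bar A^{-1},\quad \Gamma=pV^\top V=I-B,\quad W=B+V^\top DV.
$$
The rows $v_i$ of $V$ satisfy $\|v_i\|^2\le\mu$ and $\|B^{-1/2}v_i\|^2\le\tau$. Let $W_k$ be the compression of $W$ to $\mathcal P_k$. Put $G_k=W_k^{-1}\Pi_k$, which exists because $W\succeq B\succ0$.

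Call the range of $P_j=\Pi_j-\Pi_{j-1}$ *level $j$*, with $\Pi_{-1}=0$. Deterministic matrices preserve levels. The operator $W$ is self-adjoint and raises degree by at most one, so it is block tridiagonal. Write $N_j=P_jWP_{j-1}$, and let $W_k^{\rm d}$ be the block diagonal part of $W_k$.

Let $D_k$ be the compression of $D$. A product of two positive semidefinite operators has non-negative spectrum, so $I+QD_k$ is invertible and $M_k$ is well defined. Moreover, $(I+QD_k)^{-1}Q=VW_k^{-1}V^\top$. Therefore
$$
\mathbb E\operatorname{Tr}(M_k\tilde K)=\frac{\sigma^2}{n}\sum_i\langle v_i,G_kv_i\rangle,\qquad \frac{\sigma^2}{n}\sum_i\|v_i\|^2=\operatorname{Tr}(M_0\tilde K)\le R_+.\tag{5}
$$

For $f\in\mathbb R^n$, set
$$
r=M_0f,\qquad u=\sqrt p\,V^\top r,\qquad s=p^{-1/2}V^\top(D-pI)r.
$$
From $(I+QD_k)(r-M_kf)=Q(D_k-pI)r$ we obtain $M_kf=r-\sqrt p\,VG_ks$. Hence
$$
\|M_kf\|^2=\|r\|^2-2\langle u,G_ks\rangle+\langle G_ks,\Gamma G_ks\rangle.\tag{6}
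$$
Here $u$ lies in level zero with $\|u\|\le\|r\|$, and $s$ lies in level one. Since
$$
\operatorname{Cov}(b)=\frac{p(1-p)n}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}\Big)\preceq pI,
$$
we have $\|s\|^2\le\mu\|r\|^2$.

The second term of (1) is a signed sum of (6) over the columns $f$ of $\tilde K^{1/2}$ and $(K^\star)^{1/2}$. For these columns,
$$
\sum_f\|r\|^2=\operatorname{Tr}\big(M_0(\tilde K+K^\star)M_0\big)\le R_+.\tag{7}
$$

If $K^\star=\tilde K$, only (5) contributes. It increases with $k$, because
$$
\langle v,G_kv\rangle=\max_{\varphi\in\mathcal P_k}\big(2\langle v,\varphi\rangle-\langle\varphi,W\varphi\rangle\big).
$$
This proves the last claim of the theorem. Under the identities in Remark 3.3, $W=I$ and $s=0$ for each column $f$ above, which proves that remark.

### B.2 A Substitute for the Covariance Assumption

**Lemma B.1 (Covariance on Low-Degree Polynomials).** *For every $\mathbb R^d$-valued $\varphi\in\mathcal P_k$,*
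$$
\big|\,\|DV\varphi\|-\sqrt p\,\|V\varphi\|\,\big|\le\sqrt{2k}\,\min\big\{\sqrt\mu\,\|\varphi\|,\ \sqrt\tau\,\|B^{1/2}\varphi\|\big\}.
$$

*Proof.* For a scalar $\psi\in\mathcal P_k$, let $\psi^{ij}$ be $\psi$ with $b_i$ and $b_j$ exchanged. Exchangeability and $\sum_jb_j=m$ give
$$
\frac1n\sum_j\mathbb E\big[b_i(\psi^{ij})^2\big]=\frac1n\sum_j\mathbb E\big[b_j\psi^2\big]=p\|\psi\|^2.
$$
By the triangle inequality,
$$
\big(\|b_i\psi\|-\sqrt p\,\|\psi\|\big)^2\le\mathcal I_i(\psi):=\frac1n\sum_j\mathbb E\big[b_i(\psi-\psi^{ij})^2\big].
$$
The difference $\psi-\psi^{ij}$ vanishes unless $b_i+b_j=1$. Thus $\sum_i\mathcal I_i(\psi)=\frac2n\langle\psi,\mathcal L\psi\rangle$, where $\mathcal L\psi=\sum_{i<j}(\psi-\psi^{ij})$. For $|J|=j$, direct calculation gives
$$
\mathcal Lb_J=j(n-j+1)\,b_J-(m-j+1)\sum_{i\in J}b_{J\setminus\{i\}}.
$$
As $\mathcal L$ is self-adjoint, it acts on level $j$ as the scalar $j(n-j+1)\le jn$. These are the classical eigenvalues of Diaconis and Shahshahani (1987). Consequently $\sum_i\mathcal I_i(\psi)\le2k\|\psi\|^2$.

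Let $\varphi_a$ be the coordinates of $\varphi$. By the triangle inequality in $\mathbb R^n$ and Cauchy–Schwarz, the square of the left side of the lemma is at most
$$
\sum_i\mathcal I_i(v_i^\top\varphi)\le\mu\sum_a\sum_i\mathcal I_i(\varphi_a)\le2k\mu\|\varphi\|^2.
$$
Writing $v_i^\top\varphi=(B^{-1/2}v_i)^\top B^{1/2}\varphi$ gives the other bound. ∎

Put $\delta_j=\sqrt{2j\mu}$.

**Lemma B.2 (Conditioning).** *For $k\ge1$,*
$$
\gamma_k^{-1}I\preceq W_k\preceq\gamma_kI,\qquad W_k^{\rm d}\preceq\gamma_kW_k,\qquad \|N_k\|\le\gamma_k/2.
$$
*If $\delta_k\le1$, then also $(1-\delta_k)^2I\preceq W_k\preceq(1+\delta_k)^2I$ and $\|N_k\|\le2\delta_k$.*

*Proof.* For $\varphi\in\mathcal P_k$, let $x=\|DV\varphi\|$, $\bar x=\sqrt p\|V\varphi\|$ and $z=\|B^{1/2}\varphi\|$. Then $\langle\varphi,W\varphi\rangle=x^2+z^2$ and $\|\varphi\|^2=\bar x^2+z^2$. We check each candidate in the definition of $\gamma_k$.

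First, $V^\top V\preceq(\kappa-1)B$. So $I$, $W_k$ and $W_k^{\rm d}$ all lie between $B$ and $\kappa B$.

Second, Lemma B.1 gives $|x-\bar x|\le\sqrt{2k\tau}\,z$. By Cauchy–Schwarz, $x^2+z^2$ and $\bar x^2+z^2$ are within a factor $2+2k\tau$ of each other. Applying the lemma to each $P_j\varphi$ and using Minkowski's inequality,
$$
\langle\varphi,W_k^{\rm d}\varphi\rangle\le(\bar x+\sqrt{2k\tau}\,z)^2+z^2\le(x+2\sqrt{2k\tau}\,z)^2+z^2\le(2+8k\tau)(x^2+z^2).
$$

Third, $\big|\sqrt{x^2+z^2}-\|\varphi\|\big|\le|x-\bar x|\le\delta_k\|\varphi\|$. For $\delta_k\le1$, the operators $I$, $W_k$ and $W_k^{\rm d}$ therefore lie between $(1-\delta_k)^2I$ and $(1+\delta_k)^2I\preceq4I$.

Finally, $N_k=P_k(W_k-aI)P_{k-1}$ for every scalar $a$. So $\|N_k\|$ is at most half the length of any interval containing the spectrum of $W_k$. ∎

### B.3 Decay across Levels

Fix $k\ge1$ and work in $\mathcal P_k$. Set
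$$
\gamma=\gamma_k,\qquad \eta=\gamma^{-1/2},\qquad \rho_j=\min\{10\delta_j,e^{-\eta}\},\qquad w_j=(\rho_1\cdots\rho_j)^{-1},\qquad \Omega=\sum_{j=0}^kw_jP_j,
$$
with $w_0=1$. The product in (3) equals $w_k^{-2}$.

**Lemma B.3 (Weighted Inverse).** *For $j\in\{k-1,k\}$, we have $\|\Omega G_j\Omega^{-1}\|=\|\Omega^{-1}G_j\Omega\|\le7\gamma$.*

*Proof.* The two operators are adjoint, so it suffices to bound the first.

*Uniform weights.* Let $\Omega_0=\sum_ie^{\eta i}P_i$. By tridiagonality and Lemma B.2, the symmetric part of $\Omega_0W_j\Omega_0^{-1}$ is
$$
(\cosh\eta)W_j-(\cosh\eta-1)W_j^{\rm d}\succeq\big[1-(\cosh\eta-1)(\gamma-1)\big]W_j\succeq\frac{I}{2\gamma}.
$$
We used $\cosh\eta-1\le\frac{\eta^2}{2(1-\eta^2)}=\frac1{2(\gamma-1)}$. Hence $\|\Omega_0G_j\Omega_0^{-1}\|\le2\gamma$.

*Low levels.* The indices $i\in[k]$ with $10\delta_i<e^{-\eta}$ form a set $\{1,\dots,l\}$. If $l=0$, then $\Omega=\Omega_0$ and we are done. Otherwise, $\delta_i\le0.1$ and $\rho_i^{-1}\|N_i\|\le0.2$ for $i\le l$. On $\mathcal P_{l-1}$,
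$$
\Omega W_{l-1}\Omega^{-1}-I=(W_{l-1}^{\rm d}-I)+\sum_{1\le i<l}\rho_i^{-1}N_i+\sum_{1\le i<l}\rho_iN_i^\top.
$$
Within each sum, the terms have orthogonal domains and orthogonal ranges. The three parts therefore have norms at most $0.21$, $0.2$ and $0.2$. Thus $\|\Omega G_{l-1}\Omega^{-1}\|\le3$.

*Combining the bounds.* We have $WG_{l-1}=\Pi_{l-1}+N_lG_{l-1}$ and $G_jWG_{l-1}=G_{l-1}$. Hence
$$
G_j=G_{l-1}+G_j\Psi,\qquad \Psi=I-\Pi_{l-1}-N_lG_{l-1},\qquad \|\Omega\Psi\Omega^{-1}\|\le1.6.
$$
The range of $\Psi$ lies in levels $l$ and above. The weights of $\Omega\Omega_0^{-1}$ increase up to level $l$ and are constant afterwards. Therefore
$$
\|\Omega G_j\Psi\Omega^{-1}\|\le\|\Omega_0G_j\Omega_0^{-1}\|\,\|\Omega\Psi\Omega^{-1}\|\le3.2\gamma.
$$
The total is at most $3+3.2\gamma\le7\gamma$. ∎

Let $\Delta=G_k-G_{k-1}$. We have $\Delta=(I-G_{k-1}W)G_k$, and the first factor annihilates $\mathcal P_{k-1}$. Thus
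$$
\Delta=(P_k-G_{k-1}N_k^\top)\,P_kG_k.
$$
Lemma B.3 gives
$$
\|P_kG_k\Omega^{-1}\|\le\frac{7\gamma}{w_k},\qquad \|\Omega^{-1}G_{k-1}P_{k-1}\|\le\frac{7\gamma}{\rho_kw_k}.
$$
By Lemma B.2, $\rho_k^{-1}\|N_k\|\le\max\{0.2,e\gamma/2\}\le2\gamma$. It follows that
$$
\|\Omega^{-1}\Delta\Omega^{-1}\|\le105\,\gamma^3w_k^{-2}.\tag{8}
$$
Next, $G_k\Gamma G_k-G_{k-1}\Gamma G_{k-1}=\Delta\Gamma G_k+G_{k-1}\Gamma\Delta$. Since $\Gamma$ is a contraction that commutes with $\Omega$,
$$
\|\Omega^{-1}(G_k\Gamma G_k-G_{k-1}\Gamma G_{k-1})\Omega^{-1}\|\le C\gamma^4w_k^{-2}.\tag{9}
$$

The operator $\Omega$ fixes $u$ and each $v_i$. Since $\mu\le\gamma$, we also have $\|\Omega s\|\le w_1\sqrt\mu\,\|r\|\le3\sqrt\gamma\,\|r\|$. Inserting (8) and (9) into (5) and (6), and summing with (7), gives $|T_k|\le C\gamma^5w_k^{-2}R_+$. This proves (3).

### B.4 Summing the Tail

The bound (3) implies $|T_j|\le CR_+\gamma_j^5e^{-2j/\sqrt{\gamma_j}}$, and the right side increases with $\gamma_j$.

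For (a), use $\gamma_j\le\kappa$ and sum the geometric series.

For (b), put $a=1+\tau$ and use $\gamma_j\le8aj$. Since $1/\sqrt2>0.7$,
$$
\sum_{j>k}(aj)^5e^{-\sqrt{j/(2a)}}\le e^{-\frac12\sqrt{k/a}}\sum_{j\ge1}(aj)^5e^{-0.2\sqrt{j/a}}\le Ca^{11}e^{-\frac12\sqrt{k/a}}.
$$

For (c), let $j_0=\lfloor1/(400\mu)\rfloor$. When $j\le j_0$, we have $\gamma_j\le5$ and $|T_j|\le CR_+\,j!\,(200\mu)^j$. Successive bounds have ratio at most $1/2$, so the terms with $k<j\le j_0$ give the first part of (c).

When $j=j_0+t$ with $t\ge1$, the first $j_0$ factors in (3) are at most $1/2$, and $\gamma_j\le8a(j_0+1)t$. Using $e^{-x}\le Cx^{-14}$,
$$
|T_j|\le CR_+2^{-j_0}\gamma_j^5e^{-2t/\sqrt{\gamma_j}}\le CR_+2^{-j_0}a^{12}(j_0+1)^{12}\,t^{-2}.
$$
Sum over $t$ and use $2^{-j_0}(j_0+1)^{12}\le Ce^{-0.4(j_0+1)}\le Ce^{-1/(1000\mu)}$. ∎

## C Proof of Corollary 4.1

For large $C_0$, Theorem 3.2(c) gives $R_H=R^{(1)}+O(\mu^2R_+)$. Put $\Xi=W-I$ and $\xi_i=b_i-p$. We first show that $\|P_1\Xi P_1\|\le\mu$.

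Let $n\ge3$ and $\sum_jx_j=0$. Exchangeability and $\sum_j\xi_j=0$ give
$$
\mathbb E\Big(\sum_j\xi_jx_j\Big)^2=\beta\sum_jx_j^2,\qquad
\mathbb E\Big[\xi_i\Big(\sum_j\xi_jx_j\Big)^2\Big]=\beta\,\frac{n-2m}{n-2}\Big(x_i^2-\frac1n\sum_jx_j^2\Big),
$$
where $\beta=p(1-p)n/(n-1)$. Every $\varphi$ in level one has the form $\sum_j\xi_ja_j$ with $\sum_ja_j=0$. Since $|n-2m|\le n-2$,
$$
|\langle\varphi,\Xi\varphi\rangle|\le\beta\,\Big|\sum_i(v_i^\top a_i)^2-\frac1n\sum_{i,j}(v_i^\top a_j)^2\Big|\le\beta\mu\sum_j\|a_j\|^2=\mu\|\varphi\|^2.
$$
For $n=2$, the third moments vanish and the claim is immediate.

We also have $P_0\Xi P_0=0$ and $\|N_1\|=O(\sqrt\mu)$. Block inversion now gives
$$
P_0G_1P_0=P_0+N_1^\top N_1+O(\mu^2),\quad P_0G_1P_1=-N_1^\top+O(\mu^{3/2}),\quad P_1G_1P_1=P_1+O(\mu).
$$
Let $Y=D/p-I$. Then $\mathbb E[YAY]=\mathcal E(A)$ for deterministic $A$. Since $\Theta=pVV^\top$, for every $a\ge0$,
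$$
p\,V\Xi^aV^\top=(\Theta Y)^a\Theta,\qquad \sqrt p\,V\Xi^as=(\Theta Y)^{a+1}r.\tag{10}
$$
Between orders zero and one, (5) therefore changes by $c\operatorname{Tr}[\Theta^2\mathcal E(\Theta)]+O(\mu^2R_+)$. Likewise, (6) changes by $r^\top(2\Theta\mathcal E(\Theta)+\mathcal E(\Theta^2))r+O(\mu^2\|r\|^2)$. Summing with (7) proves the corollary. ∎

**The Factorial Is Necessary.** Let $H$ be the indicator vector of half the nodes, with $\sigma=1$, $m=n/2$ and $K^\star=\tilde K$. Then $\mu=1/(1+n/4)$ and $\tau=1$. The variable $\Xi/\mu$ is a centred hypergeometric variable, so the moments of $2\Xi/\sqrt\mu$ tend to those of a standard Gaussian.

By symmetry, $G_k1$ is a polynomial of degree at most $k$ in $\Xi$. Hence $R^{(k)}/R^{(0)}$ is the top left entry of $(I+\mathcal J_k)^{-1}$, where $\mathcal J_k$ is the Jacobi matrix of $\Xi$ up to degree $k$. For fixed $k$, we have $\mathcal J_k\to0$, and its off-diagonal entries satisfy $a_j^2\sim j\mu/4$. Thus
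$$
\frac{T_k}{R^{(0)}}=\frac{a_1^2\cdots a_k^2}{\det(I+\mathcal J_k)\det(I+\mathcal J_{k-1})}\sim k!\,(\mu/4)^k.
$$
All later terms are non-negative, so this also bounds $(R_H-R^{(k-1)})/R^{(0)}$ from below.

## D Proof of Theorem 4.2

For a partition $\pi$ of $[\ell]$ and $n\times n$ matrices $A_1,\dots,A_{\ell-1}$, define
$$
\Sigma_\pi=\sum(A_1)_{i_1i_2}\cdots(A_{\ell-1})_{i_{\ell-1}i_\ell}\;e_{i_1}e_{i_\ell}^\top.
$$
The sum runs over index sequences that are constant on each block of $\pi$.

**Lemma D.1 (Reduction to Clusters).** *If all $\|A_a\|\le1$, then $\|\Sigma_\pi\|\le1$. For $0<\delta<1$, the matrix $\Sigma_\pi$ can be computed to within $\ell^2\delta$ in operator norm using $\operatorname{poly}(\ell)\,(n^3+n\delta^{-2\ell})$ operations.*

*Proof.* First suppose that $\pi$ is *connected*, meaning that no proper non-empty subinterval of $[\ell]$ is a union of blocks. Form a multigraph from the cycle on $[\ell]$ by identifying the points of each block. A cut corresponds to a union of blocks, and its size is twice the number of arcs in that union. A single arc would make the union or its complement a proper subinterval. So every cut has at least four edges.

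By Tutte (1961) and Nash-Williams (1961), a multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ classes has at least $2(r-1)$ crossing edges. Ours has at least $2r$ crossing edges for $r\ge2$. Two such trees therefore remain after we delete the closing edge $\{\ell,1\}$ and any one other edge.

Fix the index of one block. The sum, over the other indices, of the product of squared entries along a spanning tree is at most one. Indeed, all rows and columns have norm at most one, so we can sum out leaves in turn. All entries off the two trees have modulus at most one. By Cauchy–Schwarz, the absolute sum of the terms of $\Sigma_\pi$ with that index fixed is at most one.

Now restrict to terms in which the entry of $A_a$ has modulus below $\delta$. Choosing trees that avoid this edge bounds their absolute sum by $\delta$.

Discard every term containing an entry of modulus below $\delta$. Apply the two bounds to the blocks containing $1$ and $\ell$, and use the Schur test. Both $\Sigma_\pi$ and its truncation are contractions, and they differ by at most $\ell\delta$. Each row and column retains at most $\delta^{-2}$ entries. Enumeration along a spanning tree therefore lists at most $n\delta^{-2\ell}$ terms.

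For general $\pi$, take a minimal interval that is a union of blocks. The restriction of $\pi$ to it is connected. Evaluate that part and multiply the resulting contraction into the adjacent matrices. What remains is a shorter sum of the same form, possibly multiplied by a contraction on one side. Induction gives the norm bound. By multilinearity, each of the at most $\ell$ truncations adds an error of at most $\ell\delta$. ∎

In the rest of this appendix, constants depend on $\tau_0$ and $p_0$. Put $\gamma=2+8k\tau_0$. By Lemma B.2 and $W\preceq I/p$, the spectrum of $W_k$ lies in $[1/\gamma,1/p_0]$.

Let $\chi$ be the degree-$k$ Chebyshev polynomial of this interval, normalised by $\chi(0)=1$. The polynomial $\psi(x)=(1-\chi(x))/x$ has degree $k-1$, and on the interval
$$
|\psi(x)-1/x|\le2\gamma\,e^{-2k\sqrt{p_0/\gamma}}.
$$
Write $\psi(x)=\sum_a\psi_a(x-1)^a$. Since $|\psi|\le3\gamma$ on $[1/2,1]$, we have $\sum_a|\psi_a|\le e^{Ck}$.

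Replace $G_k$ by $\psi(W_k)$ in (5) and (6). On $\mathcal P_1$ we have $\psi(W_k)=\psi(W)$, because the degree never exceeds $k$. By (10), the result is
$$
c\sum_a\psi_a\operatorname{Tr}\big(\mathbb E[(\Theta Y)^a]\,\Theta\big)+\operatorname{Tr}\big(M_0(K^\star-\tilde K)M_0\,\mathbb E[\Upsilon^\top\Upsilon]\big),\qquad \Upsilon=I-\sum_a\psi_a(\Theta Y)^{a+1}.\tag{11}
$$
By the bound on $\psi$ and Theorem 3.2(b), this is within $\varepsilon R_+/2$ of $R_H$ for $k=\lceil C\log^2(1/\varepsilon)\rceil$.

The matrices $c\Theta$ and $M_0(K^\star-\tilde K)M_0$ have trace norm at most $R_+$. It remains to approximate, in operator norm, the matrices
$$
\mathbb E[YA_1Y\cdots A_{\ell-1}Y],\qquad \ell\le2k,\quad A_a\in\{\Theta,\Theta^2\}.
$$
A joint moment of $\ell$ diagonal entries of $Y$ is an explicit combination of the numbers $p_r$. It depends only on which indices coincide, and has modulus at most $p^{-\ell}$. Möbius inversion on partitions therefore writes each of these matrices as $\sum_\pi\alpha_\pi\Sigma_\pi$, with $\sum_\pi|\alpha_\pi|\le e^{Ck\log k}$.

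Apply Lemma D.1 with $\delta=\varepsilon e^{-Ck\log k}$ and $C$ large enough. This evaluates (11) to within $\varepsilon R_+/2$. The cost is $n^3e^{Ck^2\log k}\le n^3\exp(C\log^5(1/\varepsilon))$. ∎

## E Proof of Theorem 4.3

Two graphs are $t$-equivalent if and only if they have equal homomorphism counts from every graph of treewidth at most $t$ (Dvořák, 2010; Dell et al., 2018). Put $z=\sigma^{-2}$.

### E.1 Invariance

For $z<1$,
$$
R^{(k)}=\frac1n\sum_{\ell\ge0}(-z)^\ell\,\mathbb E\operatorname{Tr}\big[(S^2\Pi_kD)^\ell S^2\big].
$$
For $\mathbf a\in[n]^k$, let $b_{\mathbf a}$ be the corresponding monomial. Then
$$
\Pi_k\varphi=\sum_{\mathbf a,\mathbf a'}\alpha(\mathbf a,\mathbf a')\,b_{\mathbf a}\,\mathbb E[b_{\mathbf a'}\varphi],
$$
where $\alpha$ is the pseudoinverse of the Gram matrix of these monomials. By permutation invariance, $\alpha(\mathbf a,\mathbf a')$ and all moments of $b$ depend only on $n$, $m$ and the pattern of equal indices. They are thus linear combinations of products of equality constraints.

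Substitute this into the $\ell$-th coefficient. We obtain a sum over a closed walk and a chain of $k$-tuples. Its factors have a path decomposition in which each bag holds the initial node, two consecutive nodes of the walk, and two consecutive tuples. The width is at most $2k+2$.

Equality constraints contract edges within bags. Expanding $S^2=(I+2\hat A+\hat A^2)/4$ contracts or subdivides edges. The degree weights in $\hat A$ can be interpolated by polynomials on $[n]$, and powers of a degree correspond to attached leaves. None of these steps raises the treewidth above $2k+2$.

Each coefficient is therefore a fixed linear combination of homomorphism counts on which $(2k+2)$-equivalent graphs agree. Since $R^{(k)}$ is rational in $z$, equality extends to all $z>0$. Theorem 3.2(a) completes the proof of (i).

### E.2 The Lower Bound

**The Graphs.** Bounded-degree expanders have treewidth linear in their size (Grohe and Marx, 2009). So there is a connected simple $4$-regular graph with $\nu\le Ct$ vertices and treewidth greater than $t$. Insert three new vertices into one of its edges, and one new vertex into every other edge. The resulting graph $F$ has $4\nu+2$ edges and treewidth greater than $t$.

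Let $E(v)$ be the set of edges of $F$ at $v$. The graph $\mathcal G_0$ has as nodes the pairs $(v,a)$ with $a\in\mathbb F_2^{E(v)}$ of even weight. Nodes $(v,a)$ and $(v',a')$ are adjacent when $vv'$ is an edge of $F$ and $a_{vv'}=a'_{vv'}$. Define $\mathcal G_1$ in the same way, but require odd weight at one fixed vertex $o$.

For connected $F$ of treewidth greater than $t$, these two graphs are $t$-equivalent (Neuen, 2024, Theorem 4.2 and Lemma 4.4). Both have $n_0=12\nu+4$ nodes. In both, a node over $v$ has degree $\sum_{v'\sim v}2^{\deg(v')-2}\in[2,8]$.

**Counting Lifts.** Let $\mathcal Q$ be a connected multigraph with at most $4\nu+2$ edges, and let $g:\mathcal Q\to F$ be a homomorphism. We claim that $g$ has equally many lifts to $\mathcal G_0$ and $\mathcal G_1$ unless it is an isomorphism. An isomorphism has at least one lift to $\mathcal G_0$ and none to $\mathcal G_1$.

The lifts solve two systems over $\mathbb F_2$ with the same linear part, and the system for $\mathcal G_0$ is homogeneous. So the counts agree whenever a lift to $\mathcal G_1$ exists.

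Call a vertex $x$ of $\mathcal Q$ *full* if its incident edges map onto $E(g(x))$. Suppose that some vertex $v$ of $F$ has no full preimage. Take the indicator of a path from $o$ to $v$, and assign to each $x$ its restriction to $E(g(x))$. All edge constraints hold, and parity fails only over $v$. At each preimage of $v$, flip a coordinate that none of its incident edges uses. This gives a lift to $\mathcal G_1$.

Otherwise, every vertex of $F$ has a full preimage. The degrees of these preimages already sum to at least $2(4\nu+2)$, which forces $g$ to be an isomorphism. Adding all parity constraints for $\mathcal G_1$ then gives $0=1$. This proves the claim.

**A Large Coefficient.** For now, let the $b_i$ be independent Bernoulli variables with mean $q$. Let $\mathcal D(z)$ be the difference between the values of
$$
\frac1{n_0}\,\mathbb E\operatorname{Tr}\big[S(I+zSDS)^{-1}S\big]
$$
on $\mathcal G_0$ and $\mathcal G_1$. Its coefficient of $z^{2\nu}$ is the corresponding difference of $n_0^{-1}\mathbb E\operatorname{Tr}[(S^2D)^{2\nu}S^2]$.

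This trace is a sum over closed walks of length $4\nu+2$, with mask variables at positions $2,4,\dots,4\nu$. Expand each $S=(I+\hat A)/2$, and expand the moments of $b$ into cumulants. We obtain weighted homomorphism counts of connected multigraphs with at most $4\nu+2$ edges. The degree weights depend only on the projection to $F$.

By the claim, only isomorphisms onto $F$ contribute to the difference. These terms use no factor $I$. Their cumulants have order at most two, since $F$ has maximum degree four. All such terms are therefore positive.

One such term comes from an Euler tour of $F$ that starts at the middle of the edge subdivided three times. This tour visits each degree-four vertex twice, at masked positions. Consequently,
$$
[z^{2\nu}]\,\mathcal D(z)\ \ge\ \frac{(q(1-q))^\nu}{n_0\,16^{4\nu+2}}\ \ge\ e^{-Ct}.\tag{12}
$$

**A Noise Level in the Prescribed Interval.** Since $0\preceq SDS\preceq I$, the function $\mathcal D$ is analytic and bounded by $4$ on $\operatorname{Re}z>-1/2$. Let $\mathcal Z=[\sigma_2^{-2},\sigma_1^{-2}]$ and $r_0=\min\{1/4,\sigma_2^{-2}/2\}$.

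In the half-plane slit along $\mathcal Z$, the harmonic measure of the slit is at least some $\omega>0$ on the circle $|z|=r_0$. This $\omega$ depends only on $\sigma_1$ and $\sigma_2$. The two-constants theorem (Ransford, 1995, Section 4.3) gives
$$
\max_{|z|=r_0}\frac{|\mathcal D(z)|}{4}\le\Big(\max_{z\in\mathcal Z}\frac{|\mathcal D(z)|}{4}\Big)^{\omega}.
$$
By (12) and Cauchy's estimate, the left side is at least $r_0^{2\nu}e^{-Ct}/4$. Hence $|\mathcal D(z_0)|\ge e^{-Ct}$ for some $z_0\in\mathcal Z$, after enlarging $C$.

Finally, take $N$ disjoint copies of each graph, with $\sigma^2=1/z_0$ and $m=\lfloor qNn_0\rfloor$. The two unions remain $t$-equivalent, because homomorphism counts from connected graphs are multiplied by $N$. As $N\to\infty$, the mask on one copy converges in law to independent Bernoulli variables with mean $q$. The matrices are block diagonal, so the difference of the two errors tends to $\mathcal D(z_0)$. Enlarging $C$ once more proves (ii). ∎
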